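# Sharp asymptotic measurement bounds for RIC–ROC conditions, with an application to weighted $\ell_r-\ell_1$ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rows a matrix must have to satisfy the recovery conditions of compressed sensing. Throughout, $L=\log(n/s)\to\infty$ and the sparsity $s$ grows faster than every power of $L$. We prove that every well-conditioned $m\times n$ matrix with $m\asymp sL$ contains, asymptotically and up to one scale factor, every finite configuration of disjointly supported $O(s)$-sparse vectors that a Gaussian matrix contains. Among these matrices, rescaled Gaussian matrices therefore minimize all restricted isometry constants (RIC) and restricted orthogonality constants (ROC) simultaneously. In particular, for fixed $\nu>0$, the least number of rows of *any* matrix with

$$\delta_s+\nu\theta_{s,s}<1$$

is $(c_\nu+o(1))sL$, where $c_\nu$ is explicit and $c_1\approx14.37$. For matrices with bounded upper RIC and a dimension-free noise constant, we also determine the least number of rows for the $\ell_2$-robust null space property of $\ell_r$, $0<r\le1$. It is asymptotically $2e\,sL$ when $r=1$. In the same class we bound the number of rows needed for uniform robust recovery by weighted $\ell_r-\ell_1$ minimization. These last bounds do not match: the constant lies between $5.17$ and $5.44$ for $r=1$, and between $0.88$ and $0.97$ for $r=1/2$.

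**Key words.** Compressed sensing; Weighted $\ell_r-\ell_1$ minimization; Restricted isometry property; Restricted orthogonality constant; Measurement lower bounds

## 1 Introduction

Compressed sensing [1, 2] seeks to reconstruct a sparse vector from as few linear measurements as possible. The data are

$$y=Ax+e,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has columns $a_1,\dots,a_n$, the signal $x$ has at most $s$ nonzero entries, and $\|e\|_2\le\epsilon$. Zhou and Yu [3] proposed the estimator

$$\hat x\in\arg\min_z\{\mathcal R(z):\ \|Az-y\|_2\le\epsilon\},\qquad \mathcal R(z)=\|z\|_r^r-\alpha\|z\|_1^r,\tag{1.2}$$

with $0<r\le1$, $0\le\alpha\le1$ and $(r,\alpha)\ne(1,1)$. It includes $\ell_r$ and $\ell_1$ minimization. Guarantees for such models are usually expressed through the following constants.

**Definition 1.1.** *The RIC $\delta_k$ is the maximum of $|\|Au\|_2^2-1|$ over $k$-sparse unit vectors $u$. The ROC $\theta_{k,k'}$ is the maximum of $\langle Au,Av\rangle$ over disjointly supported unit vectors that are $k$-sparse and $k'$-sparse. We write $\Lambda_k(A)$ for the maximum of $\|Au\|_2^2$ over $k$-sparse unit vectors.*

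Cai and Zhang proved that $\delta_s+\theta_{s,s}<1$ [5] and $\delta_{2s}<1/\sqrt2$ [6] are sharp conditions for $\ell_1$ minimization. Huang and Zhang [4] obtained a condition $\delta_s+\nu(s)\theta_{s,s}<1$ for (1.2) and asked for sharp results. A more general tool is the $\ell_2$-robust null space property (see [7] for $r=1$):

$$\|h_S\|_2\le\rho\,s^{\frac12-\frac1r}\|h_{S^c}\|_r+D\|Ah\|_2\qquad\text{for all }h\text{ and }|S|\le s,\tag{1.3}$$

which is used with $\rho<1$.

The value of any such condition depends on how many measurements it costs. For Gaussian matrices much is known. Donoho and Tanner [8] obtained the sufficient constant $2e$ in front of $s\log(n/s)$ for $\ell_1$ minimization. Bounds for $r<1$ appear in [9, 10], and bounds on the Gaussian RIC in [11, 12]. Dong, Jiang, Pham and Yao [13] found the limit of the Gaussian RIC at fixed sparsity from a Hausdorff limit theorem for Wishart minors.

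For arbitrary matrices, the published lower bounds known to us have the right order but much smaller constants [7, 14, 15]. For example, if $\ell_r$ minimization recovers all $2s$-sparse vectors, then $m\ge rs\log(n/4s)/\log9$ [14]. Such bounds leave open whether a carefully designed matrix could do many times better than a Gaussian one.

We address this question along sequences satisfying

$$L:=\log(n/s)\to\infty,\qquad \frac{\log s}{\log L}\to\infty.\tag{1.4}$$

This regime includes $s=n^\beta$ for every fixed $0<\beta<1$, as well as $s=n/\log n$. We call a sequence of matrices with nonzero columns *well conditioned* if $\Lambda_s(A)\le L^{O(1)}\min_i\|a_i\|_2^2$. Every sequence with $\delta_s$ bounded away from $1$ has this property.

Our main theorem says that the sparse geometry of every well-conditioned matrix contains that of a Gaussian matrix. It yields the exact asymptotic cost of $\delta_s+\nu\theta_{s,s}<1$ over all matrices. For bounded $\Lambda_s(A)$ and fixed noise constants, it also yields the exact asymptotic cost of (1.3) and nearly matching bounds for the model (1.2).

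The proof builds sparse vectors block by block. Each block is sampled from a set of columns that has been reweighted to correlate with the earlier blocks. Several ingredients adapt known ideas: outlier removal [16] in Lemma 2.2, rate splitting [17] in Lemma 2.4, and matching pursuit [18], as used in sparse regression codes [19], in Section 4.4.

Section 2 contains the lemmas, Section 3 the results, and Section 4 their proofs. Section 5 concludes.

## 2 Preliminaries

We assume (1.4) throughout. Except in the statement of Theorem 3.3, we also assume that

$$N:=\frac m{2L}\quad\text{satisfies}\quad \frac sN\to\tau\in(0,\infty),\qquad\text{that is,}\quad m\sim\frac2\tau sL.\tag{2.1}$$

The letter $P$ denotes a quantity bounded by a fixed power of $L$. The letter $\omega$ denotes a *negligible* quantity, meaning that $\omega L^c\to0$ for every $c$. Both may change from line to line. Thus $m\le Ps$, and $P\omega$, $\sqrt\omega$, $s^{-c}$ and $e^{-c\sqrt L}$ are negligible for $c>0$. By Markov's inequality, a nonnegative variable with negligible mean is negligible with probability $1-o(1)$. Unmarked norms are Euclidean or operator norms.

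Let $\psi(t)=t-1-\log t$, and let $\lambda_-(\sigma)<1<\lambda_+(\sigma)$ be the roots of $\psi=\sigma$. For a positive definite $J\times J$ matrix $Q$, put $\Psi(Q)=\operatorname{tr}Q-J-\log\det Q$. For $\sigma\in(0,\infty)^J$, define the compact convex set

$$\mathcal K(\sigma)=\Big\{Q\succ0:\ \Psi(Q_T)\le\sum_{j\in T}\sigma_j\ \text{ for every principal submatrix }Q_T\Big\}.$$

If $Q$ is the Gram matrix of $v_1,\dots,v_J$, and $d_j$ is the distance from $v_j$ to the span of its predecessors, then

$$\Psi(Q)=\sum_j\big(\|v_j\|^2-1-\log d_j^2\big).\tag{2.2}$$

Define $\kappa_r$ by

$$\frac1{\kappa_r}=\sup_{0<g<2}\frac r2g^{1-r}(2-g),\qquad\text{so that}\quad \kappa_r=\frac{2-r}r\Big(\frac{2-r}{2-2r}\Big)^{1-r},\quad\kappa_1=1.\tag{2.3}$$

A finite indexed family $\mathcal B$ of vectors is *tame* if $\|\sum_bc_bb\|^2\le P\|c\|^2$ for all $s$-sparse $c$. For weights $c$ on $\mathcal B$, write $\bar c=\sum_bc_bb$ and $\Sigma_c=\sum_bc_bbb^\top$.

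**Lemma 2.1.** *Let $\mathcal B$ be tame.*

*(a) For all weights $c$, $\ \|\bar c\|+\|\Sigma_c\|_F\le P(\|c\|_2+\|c\|_1/\sqrt s)$.*

*(b) If $c\ge0$, $\|c\|_1\le1$ and $\|c\|_\infty\le1/s$, then $\|\Sigma_c\|\le P/s$.*

*(c) If $\|v\|\le P$ and $\chi\ge s^{-1/4}$, then at most $P\chi^{-2}$ members satisfy $|\langle b,v\rangle|>\chi$.*

*Proof.* Split $c$ into blocks of $s$ entries in decreasing order of magnitude. The $\ell_2$ norms of the blocks sum to at most $\|c\|_2+\|c\|_1/\sqrt s$. The family $\{bb^\top\}$ is also tame, because its Gram matrix is the Schur square of that of $\mathcal B$. This proves (a).

By duality, the $s$ largest numbers $\langle b,v\rangle^2$ sum to at most $P\|v\|^2$. This gives (b). It also gives (c), since $s\chi^2\ge\sqrt s$ eventually exceeds $P\|v\|^2$. □

The next lemma equalizes the columns.

**Lemma 2.2.** *Suppose the columns of $A$ are tame. For nonempty $T\subseteq\{1,\dots,n\}$, put*

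$$H_T=\frac m{|T|}\sum_{i\in T}a_ia_i^\top+\frac1LI .$$

*There is a set $T$ with $|T|\ge ne^{-o(L)}$ such that $a_i^\top H_T^{-1}a_i\le1+O(L^{-1/2})$ for all $i\in T$.*

*Proof.* Let $T$ minimize

$$\Phi(T)=\log\det H_T-L^{-1/2}m\log|T|=\log\det(|T|H_T)-(1+L^{-1/2})m\log|T|.$$

Always $H_T\succeq I/L$ and $\operatorname{tr}H_T\le Pm$, so $-m\log L\le\log\det H_T\le m\log P$. Comparison with the full index set gives $\log(n/|T|)=O(\sqrt L\log L)$.

Removing $i$ from $T$ lowers $|T|H_T$ by at least $ma_ia_i^\top$. Hence

$$0\le\Phi(T\setminus\{i\})-\Phi(T)\le-\frac m{|T|}a_i^\top H_T^{-1}a_i+\frac{(1+L^{-1/2})m}{|T|-1}.\qquad\square$$

We now come to the central step. Fix $\eta\in(0,1)$ and put $\chi=\max\{s^{-1/4},e^{-\eta L/4}\}$. Let $\mathcal B$ be tame, with $\|b\|^2\le1+O(L^{-1/2})$ for all members, and let $0\preceq\Sigma\preceq I/m$. A probability vector $\mu$ on $\mathcal B$ is *regular with reserve $E$* if

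$$\|\mu\|_\infty\le e^{-E}/s,\qquad\|\Sigma_\mu-\Sigma\|_F\le\omega/\sqrt s.$$

**Lemma 2.3.** *Let $\mu$ and $\pi$ be regular, with reserves $E\ge\eta L$ and $\eta L$. Suppose $|\langle b,b'\rangle|\le\chi$ whenever $\mu_b>0$ and $\pi_{b'}>0$. Draw $b_1,\dots,b_d$ independently from $\pi$, where $d\asymp s$, and put $\xi=d^{-1/2}\sum_l(b_l-\bar\pi)$. Let $\beta^2\le\eta L/4$.*

*With probability $1-o(1)$ there is a regular $\mu'$, supported within the support of $\mu$, with reserve $E-\beta^2/2-o(L)$ and*

$$\|\bar\mu'-\bar\mu-\beta\sqrt m\,\Sigma\xi\|\le\omega/\sqrt s.$$

*Proof.* Let $K=\Sigma_\pi-\bar\pi\bar\pi^\top$ be the covariance of $\xi$. By Lemma 2.1,

$$\|K\|\le P/s,\qquad\|K-\Sigma\|_F\le\omega/\sqrt s,\qquad\|\Sigma_\mu\|_F\le P/\sqrt s.$$

Therefore

$$\sum_b\mu_b\,m|b^\top(K-\Sigma)b|\le m\|\Sigma_\mu\|_F\|K-\Sigma\|_F\le\omega.$$

Delete the members with $m|b^\top(K-\Sigma)b|>1/L$, and call the remaining weights $\mu^0$. The deleted mass is negligible. By Lemma 2.1(a), the first and second moments change by at most $\omega/\sqrt s$.

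For the remaining members, define

$$Z_l(b)=\beta\sqrt{m/d}\,\langle b,b_l-\bar\pi\rangle,\qquad W(b)=\prod_{l=1}^d(1+Z_l(b)),\qquad k(b,b')=\beta^2m\,b^\top Kb'.$$

The $Z_l$ are centered, independent in $l$, and bounded by $P\chi$, which is negligible. Thus $W>0$ and $\mathbb EW=1$. Also $|k|\le\beta^2+O(\sqrt L)\le\eta L/3$. With $R=W-1-\sum_lZ_l$, independence gives

$$\begin{aligned}|\mathbb E(W(b)-1)(W(b')-1)|&=|(1+k/d)^d-1|\le|k|e^{|k|},\\ |\mathbb ER(b)R(b')|&=|(1+k/d)^d-1-k|\le k^2e^{|k|}.\end{aligned}\tag{2.4}$$

Call a pair *close* if $|\langle b,b'\rangle|>\chi$ or $|k(b,b')|>\chi$. Since $\|\beta^2mKb\|\le P$, Lemma 2.1(c) shows that close pairs have $\mu\otimes\mu$-mass at most $Pe^{-\eta L/2}/s$. Even after multiplication by $Pe^{\eta L/3}$, this is $\omega/s$. For the other pairs we use

$$\sum_{b,b'}\mu_b\mu_{b'}\langle b,b'\rangle^2=\|\Sigma_\mu\|_F^2\le\frac Ps,\qquad\sum_{b,b'}\mu^0_b\mu^0_{b'}k^2\le\beta^4m^2\|K\|^2\|\Sigma_\mu\|_F^2\le\frac Ps.$$

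Expanding the squares and applying (2.4) yields

$$\mathbb E\Big|\sum_b\mu^0_b(W-1)\Big|^2\le\omega,\qquad\mathbb E\Big\|\sum_b\mu^0_b(W-1)bb^\top\Big\|_F^2\le\frac\omega s,\qquad\mathbb E\Big\|\sum_b\mu^0_bR\,b\Big\|^2\le\frac\omega s.$$

The linear part is $\sum_b\mu^0_b\sum_lZ_l(b)\,b=\beta\sqrt m\,\Sigma_{\mu^0}\xi$. Moreover,

$$\mathbb E\|\beta\sqrt m(\Sigma_{\mu^0}-\Sigma)\xi\|^2\le\beta^2m\|K\|\,\|\Sigma_{\mu^0}-\Sigma\|_F^2\le\omega/s.$$

So the weights $\mu^0W$ have mass $1+O(\omega)$ and the required two moments, with probability $1-o(1)$.

It remains to remove large weights. Put $p=L^{-1/4}$ and $\Theta=\exp(\beta^2/2+2L^{3/4})$. Taylor's formula gives

$$\log\mathbb EW^{1+p}\le\tfrac12p(1+p)(1+\omega)k(b,b)\le p(\beta^2/2+L^{3/4}).$$

Hence $c=\mu^0W\mathbf 1_{\{W>\Theta\}}$ satisfies

$$\mathbb E\|c\|_1\le e^{-\sqrt L},\qquad\mathbb E\|c\|_2^2\le\|\mu\|_\infty e^{\eta L/3}\le\omega/s.$$

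By Lemma 2.1(a), removing $c$ changes both moments by at most $\omega/\sqrt s$. Normalize $\mu^0W-c$ to obtain $\mu'$. Its entries are at most $2\Theta e^{-E}/s\le1/s$, so normalization again changes the moments by at most $\omega/\sqrt s$. □

**Lemma 2.4.** *Let $F$ be continuous on $[0,1]^J$, with $F(\mathbf 1_T)-F(0)\le\sum_{j\in T}\sigma_j$ for all $T$. There is a path from $0$ to $\mathbf 1$ made of finitely many segments, each raising one coordinate, such that the increments of $F$ on the segments raising coordinate $j$ sum to at most $\sigma_j$.*

*Proof.* We prove by induction on $|U|$ the analogous claim for a path from $p$ to $p\vee\mathbf 1_U$, assuming

$$F(p\vee\mathbf 1_T)-F(p)\le\sum_{j\in T}\sigma_j\qquad(T\subseteq U).$$

The case $|U|=1$ is immediate. Otherwise choose $j\in U$ and raise $p_j$, deducting the increment of $F$ from $\sigma_j$. This preserves every inequality with $j\in T$. Stop when $p_j=1$, or when equality holds for some nonempty $T\subseteq U\setminus\{j\}$.

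In the first case, apply induction to $U\setminus\{j\}$. In the second, apply it to $T$ and then to $U\setminus T$. The hypothesis for $T'\subseteq U\setminus T$ follows by subtracting the equality for $T$ from the inequality for $T\cup T'$. □

The last lemma limits how cheaply a vector can be cancelled inside $\mathcal K$.

**Lemma 2.5.** *Fix $\tau,T,f_0>0$ and put $\Delta=T/J$. Suppose the Gram matrix of $v_0,\dots,v_J$ lies in $\mathcal K(\tau,\Delta,\dots,\Delta)$. Let $f_0\ge f_1\ge\dots\ge f_J\ge0$ and $y_j=v_0+\sqrt\Delta\sum_{l=1}^jf_lv_l$. Then, uniformly as $J\to\infty$,*

$$\kappa_r\lambda_-(\tau)^{r/2}\le\Delta\sum_{j=1}^Jf_j^r+\kappa_r\|y_J\|^r+o(1).$$

*Proof.* Write $\lambda=\lambda_-(\tau)$ and $q_j=\|y_j\|^2$. Decompose $v_j=-\sqrt\Delta\,\beta_jy_{j-1}/\|y_{j-1}\|+v_j'$ with $v_j'\perp y_{j-1}$, and put $\zeta_j=\|v_j'\|^2$. By (2.2),

$$\psi(q_0)+\sum_{l=1}^j\big(\Delta\beta_l^2+\psi(\zeta_l)\big)\le\tau+j\Delta\qquad(0\le j\le J).\tag{2.5}$$

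The Gram matrix has norm at most $\lambda_+(\tau+T)$, so the $q_j$ are bounded. Moreover,

$$q_j-q_{j-1}=-\Delta\big(2f_j\beta_j\sqrt{q_{j-1}}-f_j^2\big)+\Delta f_j^2(\Delta\beta_j^2+\zeta_j-1).$$

Use (2.5) and $|\zeta-1|\le C(\sqrt{\psi(\zeta)}+\psi(\zeta))$. The last terms then have total absolute value $O(\sqrt\Delta)$, and $\sum_j(q_j-q_{j-1})^2=O(\Delta)$.

Put $w=\frac r2\kappa_r\lambda^{r/2}/(1-\lambda)$. Define $V$ and $U$ by

$$V(0)=0,\qquad qV'(q)=\min\{\tfrac r2\kappa_rq^{r/2},w\},\qquad U(f)=\min\{\tfrac{2-r}2f^r,w\}.$$

For $q>0$ and $f,\beta\ge0$ we claim that

$$V'(q)(2f\beta\sqrt q-f^2)\le f^r+U(f)(\beta^2-1).\tag{2.6}$$

With $f=g\sqrt q$, the left side equals $qV'(q)g(2\beta-g)$. If $U(f)=w$, it is at most $w\beta^2$, and $f^r\ge w$. Otherwise (2.3) bounds it by $f^r\beta^{2-r}\le f^r(1+\frac{2-r}2(\beta^2-1))$. This proves (2.6).

For fixed $\eta>0$, the function $V(\cdot+\eta)$ has a bounded Lipschitz derivative on $[0,\infty)$. Sum its increments and apply (2.6) with $q=q_{j-1}+\eta$ and $\beta=|\beta_j|$:

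$$V(q_0)-V(q_J+\eta)\le\Delta\sum_jf_j^r+\Delta\sum_jU(f_j)(\beta_j^2-1)+O_\eta(\sqrt\Delta).$$

The numbers $U(f_j)$ are nonincreasing and lie in $[0,w]$. Summation by parts and (2.5) bound the second sum by $w(\tau-\psi(q_0))$.

Now $q_0\ge\lambda$, and $V+w\psi$ is nondecreasing on $[\lambda,\infty)$, because $qV'(q)\ge w(1-\lambda)$ there. Hence

$$V(q_0)-w(\tau-\psi(q_0))\ge V(\lambda)=\kappa_r\lambda^{r/2}.$$

Finally use $V(q)\le\kappa_rq^{r/2}$, let $J\to\infty$, and then let $\eta\to0$. □

## 3 Main results

For $k=(k_1,\dots,k_J)$, let $\mathcal G_A(k)$ be the set of Gram matrices $(\langle Au_i,Au_j\rangle)_{i,j}$ in which the $u_j$ are disjointly supported $k_j$-sparse unit vectors. A *Gaussian matrix* has independent $\mathcal N(0,1/m)$ entries.

**Theorem 3.1.** *Assume (1.4) and (2.1).*

*(i) For every well-conditioned sequence $A$ there are numbers $\gamma$, between $\min_i\|a_i\|^2$ and $\max_i\|a_i\|^2$, with the following property. For every fixed $J$ and all orders with $k_j/N\to\sigma_j\in(0,\infty)$,*

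$$\sup_{Q\in\mathcal K(\sigma)}\operatorname{dist}\big(Q,\gamma^{-1}\mathcal G_A(k)\big)\to0.$$

*(ii) For a Gaussian matrix and such orders, $\mathcal G_A(k)\to\mathcal K(\sigma)$ in Hausdorff distance, in probability.*

**Remark 3.2.** The scale $\gamma$ does not depend on $J$ or on the orders. Put $\vartheta(\sigma,\sigma')=\max\{Q_{12}:Q\in\mathcal K(\sigma,\sigma')\}$. If $\delta_s$ is bounded away from $1$, and $k/N\to\sigma$, $k'/N\to\sigma'$, then

$$\delta_k\ge\max\{1-\gamma\lambda_-(\sigma),\ \gamma\lambda_+(\sigma)-1\}-o(1),\qquad\theta_{k,k'}\ge\gamma\,\vartheta(\sigma,\sigma')-o(1).$$

The Gaussian matrix multiplied by $\sqrt\gamma$ attains all these bounds at once. This compares the two matrices under every condition that is monotone in finitely many RICs and ROCs of orders proportional to $s$.

The next result needs no conditioning hypothesis. For $t>0$, let $a(t)>1$ solve $2a-2-\log a=2t$.

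**Theorem 3.3.** *Assume (1.4) and fix $\nu>0$. Let $t_\nu$ be the unique solution of*

$$\lambda_-(t)=\nu\sqrt{a(t)(a(t)-1)}.$$

*The least $m$ for which some real $m\times n$ matrix satisfies $\delta_s+\nu\theta_{s,s}<1$ is*

$$\big(2/t_\nu+o(1)\big)\,s\log(n/s).$$

For the null space property, define the increasing function

$$\rho_r(\tau)=\tau^{\frac1r-\frac12}\,\kappa_r^{-1/r}\,\lambda_-(\tau)^{-1/2},$$

and let $\tau_r$ solve $\rho_r(\tau_r)=1$.

**Theorem 3.4.** *Assume (1.4) and (2.1), and fix $0<r\le1$.*

*(i) If $\rho>\rho_r(\tau)$, there is a constant $D$ such that a Gaussian matrix satisfies (1.3) with probability $1-o(1)$.*

*(ii) If a sequence with $\Lambda_s(A)=O(1)$ satisfies (1.3) with fixed $\rho$ and $D$, then $\rho\ge\rho_r(\tau)$.*

Thus $2/\tau_r$ is the exact threshold, in units of $sL$, for (1.3) with $\rho<1$ in this class. For $r=1$ the defining equation is $\lambda_-(\tau)=\tau$, so $\tau_1=1/e$ and the threshold is $2e$.

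Finally we consider the estimator itself. Say that $A$ is *$D$-robust* if, for every $s$-sparse $x$, every $\epsilon\ge0$ and every $\|e\|\le\epsilon$, problem (1.2) has a solution and all its solutions satisfy $\|\hat x-x\|\le D\epsilon$. Put

$$\phi_r(w)=\max_{g>0}\Big\{g^r+\frac{rw}2g(2-g)\Big\},\qquad\tau_r^*=\int_0^{\kappa_r}\frac{dw}{\phi_r(w)}.$$

**Theorem 3.5.** *Assume (1.4) and (2.1), and fix $r,\alpha$ as in (1.2).*

*(i) If $\tau<\tau_r$, there is a constant $D$ such that a Gaussian matrix is $D$-robust with probability $1-o(1)$.*

*(ii) If $\tau>\tau_r^*$, no sequence with $\Lambda_s(A)=O(1)$ is $D$-robust with a fixed $D$.*

**Remark 3.6.** For $r=1$ we have $\phi_1(w)=(1+w)^2/(2w)$ and $\tau_1^*=2\log2-1$. Evaluating the formulas gives the following approximate values of $m/(sL)$.

| | $r=1$ | $r=1/2$ |
|---|---|---|
| Necessary for robust recovery, $2/\tau_r^*$ | 5.177 | 0.886 |
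| Threshold for (1.3), sufficient for robust recovery, $2/\tau_r$ | 5.437 | 0.966 |
| Threshold for $\delta_s+2^{1/r-1}\theta_{s,s}<1$ | 14.37 | 34.7 |

So, under the hypotheses of Theorem 3.5, no matrix saves as much as five percent of the $2e\,sL$ measurements for $\ell_1$ minimization. The bound in [14] corresponds to a constant of about $0.23$, although it assumes neither conditioning nor robustness.

**Remark 3.7.** The coefficient $\nu(s)$ of [4] is at least $2^{1/r-1}$ whenever the denominator in its definition is positive. The last row is therefore a lower bound on the cost of that condition, whatever matrix is used. This cost increases as $r$ decreases, while the table shows that the model itself needs fewer measurements at $r=1/2$ than at $r=1$.

## 4 Proof

### 4.1 Triangular configurations

Let $\mathbf e_j$ denote the standard basis vectors.

**Proposition 4.1.** *For a well-conditioned sequence $A$ there are numbers $\gamma\in[\min_i\|a_i\|^2,\max_i\|a_i\|^2]$ with the following property. Fix $\sigma_1,\dots,\sigma_J>0$ and vectors*

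$$v_j=\mathbf e_j+\sum_{l<j}C_{jl}\mathbf e_l,\qquad\sum_{l<j}C_{jl}^2\le\sigma_j.$$

*There are disjointly supported unit vectors $u_j$, each having $(\sigma_j+o(1))N$ nonzero entries of equal magnitude, such that $\gamma^{-1}\langle Au_i,Au_j\rangle\to\langle v_i,v_j\rangle$.*

*Proof.* Scale $A$ so that $\min_i\|a_i\|=1$. Its columns are then tame. Take $T$ and $H=H_T$ from Lemma 2.2, and put

$$b_i=H^{-1/2}a_i,\qquad\Sigma=\frac1{|T|}\sum_{i\in T}b_ib_i^\top,\qquad\gamma=\frac1{|T|}\sum_{i\in T}\|a_i\|^2=\operatorname{tr}(H\Sigma).$$

We have $\|H^{-1}\|\le L$, and $\|H\|\le P$ by Lemma 2.1(b). Also

$$m\Sigma=I-H^{-1}/L\preceq I.\tag{4.1}$$

The signed family $\{\pm b_i:i\in T\}$ is tame and meets the norm requirement of Lemma 2.3. By shrinking $C$ slightly and using a diagonal argument, we may assume that $\sum_lC_{jl}^2<(1-4\eta)\sigma_j$ for some fixed $\eta>0$.

*Step 1: separate classes of columns.* Assign the indices of $T$ independently to classes. Each index enters each of $J$ mutually exclusive classes with probability $p=e^{-\eta L}$, and otherwise remains unassigned. In each class, give weight $1/(2p|T|)$ to both signs of every member.

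The total weight has mean $1$, and the second moment has mean $\Sigma$. Both have mean-square error $O(1/(p|T|))=\omega/s$.

Delete every index $i$ for which another assigned index $i'$ satisfies $|\langle b_i,b_{i'}\rangle|>\chi$. By Lemma 2.1(c), the expected deleted weight is at most $Pp\chi^{-2}\le\omega$. Apply Lemma 2.1(a), fix a good outcome and normalize. We obtain $J$ regular probability vectors with mean zero and reserve $(1-2\eta)L$. They use disjoint sets of columns, and inner products between different classes are at most $\chi$ in magnitude.

*Step 2: sample and reweight.* Fix an integer $B\ge8/\eta$, and put

$$d_j=B\lfloor\sigma_jN/B\rfloor,\qquad\beta_{jl}=C_{jl}\sqrt{m/d_j}.$$

For large $n$ we have $\sum_l\beta_{jl}^2/2\le(1-4\eta)L$.

Process the classes in order. At stage $l$, let $\pi_l$ be the current probability vector of class $l$. Draw $d_l$ independent samples from it, in $B$ equal batches. After each batch, update every later class $j$ by Lemma 2.3 with $\beta=\beta_{jl}/\sqrt B$. This is allowed, since $\beta^2\le2L/B\le\eta L/4$ and all reserves stay above $2\eta L-o(L)$. There are only finitely many updates, so all of them succeed with probability $1-o(1)$.

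Let $\xi_l$ be $d_l^{-1/2}$ times the sum of the centered samples at stage $l$. Adding the changes of mean gives $\bar\pi_j=\sum_{l<j}\beta_{jl}\sqrt m\,\Sigma\xi_l+O(\omega/\sqrt s)$.

Let $\tilde u_j$ be $d_j^{-1/2}$ times the sum of the signed coordinate vectors drawn at stage $j$. Put $\zeta_j=H^{1/2}\xi_j$. By (4.1),

$$A\tilde u_j=\zeta_j+\sum_{l<j}C_{jl}\big(\zeta_l-L^{-1}H^{-1/2}\xi_l\big)+O(\omega).\tag{4.2}$$

*Step 3: compute the Gram matrix.* Conditionally on the earlier stages, $\xi_j$ has a covariance $K_j$ with $\operatorname{tr}K_j\le2$, $\|K_j\|\le P/s$ and $\|K_j-\Sigma\|_F\le\omega/\sqrt s$. Consequently,

$$\mathbb E\|L^{-1}H^{-1/2}\xi_j\|^2\le2/L,\qquad\mathbb E\|\zeta_j\|^2=\operatorname{tr}(HK_j)=\gamma+O(\omega).$$

The vector $\zeta_j$ is a normalized sum of independent centered vectors of norm at most $P$. Therefore

$$\operatorname{Var}\|\zeta_j\|^2\le P/d_j+2\|H^{1/2}K_jH^{1/2}\|_F^2\le P/s.$$

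For $l<j$ we also have $\mathbb E\langle\zeta_j,\zeta_l\rangle^2\le P\|\zeta_l\|^2/s$. Thus the Gram matrix of the $\zeta_j$ is $\gamma I+o(1)$ in probability. Since $\gamma\ge1$, (4.2) gives the desired limit for the $\tilde u_j$.

The expected number of pairs of draws with the same index at stage $j$ is at most $2d_j^2e^{-\eta L}/s=\omega s$. Delete all repeated indices. This changes $\tilde u_j$ by an $O(s)$-sparse vector of negligible norm, so it changes $A\tilde u_j$ negligibly. Normalizing gives $u_j$. □

### 4.2 Proof of Theorem 3.1

(i) By compactness it suffices to treat one $Q\in\mathcal K(\sigma)$. Replacing $Q$ by $(1-\eta)Q+\eta I$, we may assume by convexity that $Q\in\mathcal K((1-\eta)\sigma)$.

For $p\in[0,1]^J$, let $D_p=\operatorname{diag}(p)$ and

$$F(p)=\Psi\big(I+D_p^{1/2}(Q-I)D_p^{1/2}\big)=\sum_jp_j(Q_{jj}-1)-\log\det\big(I+D_p(Q-I)\big).$$

The determinant is positive on the whole cube, so $F$ is smooth. Also $F(0)=0$ and $F(\mathbf 1_T)=\Psi(Q_T)$.

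Take the path of Lemma 2.4 with budgets $(1-\eta)\sigma_j$. Subdivide it into steps of positive length at most $\Delta$. Suppose step $i$ raises coordinate $j(i)$ by $\Delta_i$ and ends at $p^i$. Let $V$ be the matrix whose $i$th row is $\sqrt{\Delta_i}\,\mathbf e_{j(i)}^\top$, so that $V^\top V=I$. Take the lower triangular Cholesky factorization

$$I+V(Q-I)V^\top=\Gamma\Gamma^\top.$$

By Sylvester's determinant identity, the leading $i\times i$ submatrix has determinant $\det(I+D_{p^i}(Q-I))$ and $\Psi$-value $F(p^i)$. It follows that $\Gamma_{ii}=1+O(\Delta)$ and

$$F(p^i)-F(p^{i-1})=\sum_{l<i}\Gamma_{il}^2+\psi(\Gamma_{ii}^2)\ge\sum_{l<i}\Gamma_{il}^2.$$

Let $C$ be the strictly lower triangular part of $\Gamma$. We can choose positive $\sigma_i'\ge\sum_lC_{il}^2$ with $\sum_{i:j(i)=j}\sigma_i'<\sigma_j$ for every $j$. Apply Proposition 4.1 to $C$ and $\sigma'$, obtaining vectors $w_i$, and put $u_j=\sum_iV_{ij}w_i$.

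These are disjointly supported $k_j$-sparse unit vectors for large $n$. The Gram matrix of their images, divided by $\gamma$, tends to

$$V^\top(I+C)(I+C)^\top V=V^\top\Gamma\Gamma^\top V+O(\Delta)=Q+O(\Delta).$$

Let $\Delta\to0$ and then $\eta\to0$.

(ii) For a fixed orthonormal tuple $(u_j)_{j\in T}$, the Gram matrix of its images is the mean of $m$ independent matrices $gg^\top$, with $g$ standard normal. By Cramér's theorem [20], whose rate function here is $\Psi/2$, the probability that its $\Psi$-value is at least $t$ is at most $e^{-(t-o(1))m/2}$.

The number of choices of supports is at most

$$\prod_{j\in T}\binom n{k_j}=\exp\Big(\frac m2\Big(\sum_{j\in T}\sigma_j+o(1)\Big)\Big).$$

Choosing points in $\eta$-nets of the corresponding spheres multiplies this by $e^{o(m)}$. By a union bound, all tuples from the nets have Gram matrices in $\mathcal K(\sigma+\eta\mathbf 1)$, with probability $1-o(1)$.

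The case $|T|=1$ gives $\Lambda_{k_j}(A)=O(1)$, so passing from the nets to the spheres causes an error $O(\eta)$. Letting $\eta\to0$ proves one inclusion. The matrix is well conditioned with probability $1-o(1)$, and $\max_i|\|a_i\|^2-1|\to0$ because $m\gg\log n$. Part (i), with $\gamma\to1$, gives the other inclusion. □

### 4.3 Proof of Theorem 3.3

First we compute $\vartheta(t,t)$. By symmetry and convexity we may take $Q_{11}=Q_{22}=a$. The constraint $\Psi(Q)\le2t$ implies $\psi(a)\le t$, and it reads

$$Q_{12}^2\le a^2-e^{2(a-1-t)}.$$

The right side is maximal at $a=a(t)$, where it equals $a^2-a$. Hence $\vartheta(t,t)=\sqrt{a(t)(a(t)-1)}$. This increases from $0$ to $\infty$, whereas $\lambda_-$ decreases from $1$ to $0$, so $t_\nu$ is well defined.

If $\tau<t_\nu$, multiply a Gaussian matrix by $\lambda_+(\tau)^{-1/2}$. By Theorem 3.1(ii),

$$\delta_s+\nu\theta_{s,s}\to1-\frac{\lambda_-(\tau)-\nu\vartheta(\tau,\tau)}{\lambda_+(\tau)}<1.$$

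Conversely, suppose the condition holds along a subsequence with at most $2sL/\tau$ rows. Add zero rows so that (2.1) holds. Rescale so that the minimum of $\|Au\|^2$ over $s$-sparse unit vectors is $1$. The condition then gives $\theta:=\theta_{s,s}<1/\nu$.

Fewer than $2m$ columns satisfy $\|a_i\|^2\ge L$. Otherwise, normalize $2m$ such columns and form their Gram matrix $G$. The off-diagonal entries of each row have squared sum at most $\lceil2m/s\rceil\theta^2/L^2=o(1)$. This gives the contradiction

$$\operatorname{rank}G\ge(\operatorname{tr}G)^2/\|G\|_F^2=(2-o(1))m.$$

Delete these columns. Since $m=o(n)$, (1.4) and (2.1) still hold.

For an $s$-sparse unit vector $u$ and a uniformly random index set $I$,

$$\|Au\|^2-\sum_iu_i^2\|a_i\|^2=4\,\mathbb E\langle Au_I,Au_{I^c}\rangle\le2\theta.$$

So the remaining matrix has $\Lambda_s\le L+2/\nu$ and is well conditioned. Theorem 3.1(i) gives

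$$\nu\gamma(\vartheta(\tau,\tau)-o(1))\le\nu\theta<1\le\gamma(\lambda_-(\tau)+o(1)).$$

Hence $\tau\le t_\nu$. □

### 4.4 Proof of Theorem 3.4

(i) Let $S$ index the $s$ largest entries of $h$, which is the worst choice in (1.3). Normalize $\|h_S\|=1$, and put $X=N^{r/2-1}\|h_{S^c}\|_r^r$. We show that for every $\eta>0$, with probability $1-o(1)$, all such $h$ satisfy

$$X+\kappa_r\|Ah\|^r\ge\kappa_r\lambda_-(\tau)^{r/2}-\eta.\tag{4.3}$$

For small $\eta$ and large $D$, this implies $\rho s^{1/2-1/r}\|h_{S^c}\|_r\ge1$ whenever $\|Ah\|<1/D$. That proves (1.3).

We may assume $X\le\kappa_r$. Fix a large $T$ and then a large $J$, and put $\Delta=T/J$. Sort $h_{S^c}$ by decreasing magnitude. Write its first $J$ blocks of $\lceil\Delta N\rceil$ entries as $\sqrt\Delta f_ju_j$, with $f_j\ge0$ and $u_j$ a unit vector on the block. Let $h'$ be the remainder, and let $X=X_1+X_2$ be the corresponding decomposition.

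The $f_j$ are nonincreasing. They are bounded in terms of $\tau$, because $\|h_{S^c}\|_\infty\le s^{-1/2}$. Comparing each block with its predecessor gives

$$\Delta\sum_jf_j^r\le X_1+O(\Delta).$$

Let $k=\lceil\sqrt TN\rceil$, and let $h''$ consist of the $k$ entries just before $h'$. All entries of $h'$ and $h''$ have magnitude at most $\varepsilon_TN^{-1/2}$, where $\varepsilon_T=(2\kappa_r/T)^{1/r}$. Split $h'$ into blocks of $k$ entries. Since $\lambda_+(t)/t\to1$ as $t\to\infty$, Theorem 3.1(ii) gives

$$\|Ah'\|\le\sqrt{\Lambda_k(A)/k}\,(\|h'\|_1+\|h''\|_1)\le(1+o_T(1))\big(\varepsilon_T^{1-r}X_2+2\sqrt T\,\varepsilon_T\big).$$

Here $o_T(1)\to0$ as $T\to\infty$. Both for $r<1$ and for $r=1$, we obtain $\kappa_r\|Ah'\|^r\le X_2+o_T(1)$.

By Theorem 3.1(ii), the Gram matrix of $Ah_S,Au_1,\dots,Au_J$ is within $o(1)$ of $\mathcal K(\tau,\Delta,\dots,\Delta)$, uniformly in $h$. Apply Lemma 2.5 to a nearest point of that set, noting that $\|y_J\|\le\|Ah\|+\|Ah'\|+o(1)$. This proves (4.3).

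(ii) Taking $h=\mathbf e_i$ in (1.3) gives $\|a_i\|\ge1/D$. Thus $A$ is well conditioned and $\gamma=O(1)$.

Given a nonzero $y$ in the span of earlier basis vectors, a *pursuit step* with parameters $\Delta,g>0$ is

$$v_j=\mathbf e_j-\sqrt\Delta\,\frac y{\|y\|},\qquad y\leftarrow y+\sqrt\Delta\,g\|y\|v_j.\tag{4.4}$$

It multiplies $\|y\|^2$ by $(1-\Delta g)^2+\Delta g^2$. Define its *cost* as $\Delta(g\|y\|)^r$, using $y$ before the update.

Suppose $v_j$ is represented by a unit vector with at most $(\Delta+o(1))N$ nonzero entries. By Hölder's inequality, the step then contributes at most $(\text{cost}+o(1))N^{1-r/2}$ to $\|\cdot\|_r^r$. Equality holds if there are $(\Delta+o(1))N$ nonzero entries of equal magnitude.

Repeating (4.4) with fixed $g\in(0,2)$ and small $\Delta$ drives $y$ to zero. The total cost is a geometric series. As $\Delta\to0$, its sum tends to $\|y\|^r/(\frac r2g^{1-r}(2-g))$. By (2.3), we obtain the following fact.

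$(*)$ *For every $\eta>0$, finitely many pursuit steps reduce $y$ to norm at most $\eta$, at total cost at most $(\kappa_r+\eta)\|y\|^r$.*

Apply $(*)$ to $y=v_0=\sqrt{\lambda_-(\tau)}\,\mathbf e_0$. The terms of (2.2) for the resulting vectors are $\tau,\Delta,\dots,\Delta$. Omitting vectors can only increase the distances in (2.2), so their Gram matrix belongs to $\mathcal K(\tau,\Delta,\dots,\Delta)$.

Theorem 3.1(i) now provides $h$ and a set $S$ with $|S|\le s$ such that

$$\|h_S\|=1,\qquad\|Ah\|=O(\eta),\qquad\|h_{S^c}\|_r^r\le\big((\kappa_r+\eta)\lambda_-(\tau)^{r/2}+o(1)\big)N^{1-r/2}.$$

Insert this into (1.3), let $n\to\infty$, and then let $\eta\to0$. The result is $\rho\ge\rho_r(\tau)$. □

### 4.5 Proof of Theorem 3.5

If $r=1$, then $\mathcal R=(1-\alpha)\|\cdot\|_1$, so in that case we take $\alpha=0$.

(i) Let $z$ be feasible with $\mathcal R(z)\le\mathcal R(x)$. Put $h=z-x$, and let $S$ index its $s$ largest entries. As in [4, Lemma 2.3], the triangle inequalities for $\|\cdot\|_r^r$ and $\|\cdot\|_1^r$ give

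$$\|h_{S^c}\|_r^r\le\|h_S\|_r^r+\alpha\|h\|_1^r.$$

For $h\ne0$, put $Y=s^{r/2-1}\|h_{S^c}\|_r^r/\|h_S\|^r$. Since $\|h_{S^c}\|_\infty\le\|h_S\|/\sqrt s$,

$$\|h\|_1\le\sqrt s(1+Y)\|h_S\|,\qquad\|h\|^2\le(1+Y)\|h_S\|^2.$$

Thus $Y\le1+\alpha s^{r-1}(1+Y)$, and so $Y\le1+o(1)$. Theorem 3.4(i), with some $\rho<1$, gives $\|h\|=O(\|Ah\|)=O(\epsilon)$. In particular, the feasible sublevel set is nonempty and compact, so a minimizer exists.

(ii) Suppose $A$ is $D$-robust. Taking $x=\mathbf e_i$, $e=-a_i$ and $\epsilon=\|a_i\|$ makes $0$ a minimizer, because $\mathcal R\ge0$. Hence $\|a_i\|\ge1/D$, and Proposition 4.1 applies with $\gamma=O(1)$.

Choose $t>\tau_r^*$ and $\sigma_0>0$ with $t+\sigma_0<\tau$. Start from $y=v_0=\mathbf e_0$, with support parameter $\sigma_0$ and cost $M=\sigma_0^{1-r/2}$. Perform pursuit steps, adding their costs to $M$. One step changes $w=M/\|y\|^r$ to

$$w+\Delta\Big(g^r+\frac{rw}2g(2-g)\Big)+O(\Delta^2).$$

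Choose the maximizing $g$ at each step. This is an Euler scheme for $w'=\phi_r(w)$ with $w(0)>0$. The function $\phi_r$ is positive and locally Lipschitz on $(0,\infty)$, and grows at most linearly at infinity. Since $t>\tau_r^*$, the solution exceeds $\kappa_r$ by time $t$. So we can fix a small $\Delta$ for which $\lfloor t/\Delta\rfloor$ steps give $M>\kappa_r\|y\|^r$.

Fix $M'$ strictly between these two numbers. For any small $\eta>0$, use $(*)$ to continue until $\|y\|\le\eta$, at additional cost at most $M'$.

Realize all these vectors by Proposition 4.1. Let $x$ be the combination corresponding to the first phase, and let $-z$ be the combination corresponding to the second. Then $x$ is $s$-sparse, $\|x\|=O(1)$, and

$$\|x\|_r^r=(M+o(1))N^{1-r/2},\qquad\|z\|_r^r\le(M'+o(1))N^{1-r/2},\qquad\|Ax-Az\|\le C\eta,$$

where $C$ does not depend on $\eta$.

Solve (1.2) with data $Ax$ and $\epsilon=C\eta$. Then $\mathcal R(\hat x)\le\|z\|_r^r$ and $\|\hat x-x\|\le D\epsilon$. Let $S=\operatorname{supp}x$. Since $\|\hat x\|_1^r\le\|\hat x_S\|_1^r+\|\hat x_{S^c}\|_r^r$,

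$$\mathcal R(\hat x)\ge\mathcal R(\hat x_S)\ge\|x\|_r^r-s^{1-r/2}(D\epsilon)^r-\alpha s^{r/2}(\|x\|+D\epsilon)^r.$$

The last term is $o(N^{1-r/2})$. Therefore $M\le M'+\tau^{1-r/2}(DC\eta)^r$, which is false for small $\eta$. □

## 5 Conclusion

In the regime (1.4), every well-conditioned matrix asymptotically contains the sparse Gram configurations of a rescaled Gaussian matrix. This determines the least number of rows of any matrix satisfying $\delta_s+\nu\theta_{s,s}<1$. With bounded upper RIC and fixed noise constants, it also determines the threshold for the robust null space property, and confines the threshold for weighted $\ell_r-\ell_1$ minimization to $[2/\tau_r^*,\,2/\tau_r]$.

The position of the latter threshold within this interval remains open. Our proofs also do not cover $s\le L^{O(1)}$, or recovery with matrices that are not well conditioned.
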